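\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\ext}{ext}

\begin{document}

\title{Spherical Hopfield models and spin glasses at several temperatures:\\ a Parisi formula with a signed measure}
\author{Claude}
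\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Spherical models are studied in which each of finitely many families of Gaussian disorder has its own time scale and its own temperature. The free energy is then a nested average with nonnegative replica numbers, which may come in any order. Its thermodynamic limit is derived for all multi-species spherical spin glasses with polynomial covariance. It is also derived for Hopfield models with internal structure of any order, provided the single-pattern weight in the exponent is even, convex and obeys explicit quadratic bounds. The result is a Crisanti--Sommers formula in which the Parisi measure is signed, with one negative atom for each decrease of the replica numbers. In an explicit parameter range, slow pair structure leaves the free energy at its quenched value up to a critical replica number, while the same structure on the fast time scale changes it.
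\end{abstract}

\tableofcontents

\section{Introduction}

The equilibrium theory of associative memory goes back to Hopfield \cite{hopfield} and to Amit, Gutfreund and Sompolinsky \cite{ags}. It uses the language of mean field spin glasses, where the order parameter is Parisi's nondecreasing function $x(q)$. For spherical spins the free energy is an explicit functional of $x$, found by Crisanti and Sommers \cite{cs} and established by Talagrand \cite{tal06}. Chen and Mourrat \cite{cm} recently determined the quenched free energy for several species of spherical spins, without any convexity assumption. The quenched Ising Hopfield model has been solved as well \cite{ccm,ali}.

A spherical network with a retrieval phase was constructed by Boll\'e et al.\ \cite{bolle}. Nieuwenhuizen \cite{N} gave each of its patterns an internal structure, a Gaussian matrix that couples pairs of spins, and computed the quenched free energy with replicas.

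\subsection{Disorder at its own temperature}

In a system that learns, the couplings move. Suppose they move much more slowly than the spins, in a bath at temperature $T'$, while the spins are at temperature $T$. The relevant quantity is then $n^{-1}\log\E Z^n$ with the finite replica number $n=T/T'$ \cite{pcs,dfm,ans}; see \cite{albanese} for Hopfield patterns. Several separated time scales give nested averages with replica numbers $n_1,\dots,n_r$, listed from slow to fast. These have been studied with the replica method in neural networks \cite{uezu} and in evolution \cite{pham}. Ref.\ \cite{N} ends by proposing such a theory for patterns and structures, with two finite replica numbers. It also proposes structures of higher order.

For Ising spin glasses there are theorems for one replica number \cite{tal07,cgklm}. The closest result to ours is that of Contucci and Mingione \cite{contucci}, who solved the multi-scale SK model for $0<n_1<\dots<n_r<1$. This ordering allows the nested average to be written with a Poisson--Dirichlet cascade. The baths, however, can be chosen independently. If a slow variable is colder than a faster one, or colder than the spins, there is no such cascade. We know of no earlier proof of a free energy formula that allows real replica numbers in arbitrary order.

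We prove such a formula for spherical spins and nonnegative replica numbers. With $n_{r+1}=1$, the Parisi measure becomes
\[
\dd x=\sum_{i=1}^r (n_{i+1}-n_i)\,\nu_i ,
\]
where the $\nu_i$ are probability measures. One minimizes over the $\nu_i$ of positive weight and then maximizes over those of negative weight, which can be taken to be point masses. Theorem \ref{th:gauss} gives this for all multi-species Gaussian models with polynomial covariance. Theorem \ref{th:hop} gives it for the Hopfield model with structures of any order, condensed patterns included, under the convexity and growth condition (U) below. The nested average is taken as the definition of the model; we do not derive it from a dynamics.

The proof turns the nested average into a sequential problem. The disorder is revealed gradually, and the spins are rewarded for committing early to a direction. This problem splits into quenched problems on bands, to which we apply the theorem of \cite{cm}, stated in Appendix A. The solutions on the bands are then glued into one convex function per species. The tools come from earlier work: the control formula of Bou\'e and Dupuis \cite{bd}, pinning by a Gaussian observation \cite{eldan,em}, Subag's uniform concentration on bands \cite{subag} (see also \cite{hs}), Chatterjee's argument for disorder chaos \cite{chatterjee}, and a duality of the kind found by Jagannath and Tobasco \cite{jt}.

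\subsection{Setup}

Section 2 defines the models and states the two theorems. Section 3 reduces the Gaussian model to a chain of band problems, and section 4 sums the chain. Section 5 returns to the Hopfield model. Section 6 compares the two orders of the time scales for patterns with pair structure, and section 7 lists open questions. The quenched input is in Appendix A and the uniform estimate on bands in Appendix B.

\section{The models and their free energy}

\subsection{Nested averages}

Let $Z>0$ depend on independent families of disorder $g_1,\dots,g_r$, with $g_1$ the slowest. For $n\in[0,\infty)^r$ set
\begin{equation}\label{nest}
X_r=\log Z,\qquad X_{i-1}=\frac1{n_i}\log \E_{g_i}e^{n_iX_i},\qquad [Z]_n=X_0 ,
\end{equation}
where $X_{i-1}=\E_{g_i}X_i$ if $n_i=0$. We call $N^{-1}[Z]_n$ the free energy; it is $-\beta f$ in the notation of \cite{N}. Put
\[
n_{r+1}=1,\qquad a_i=n_{i+1}-n_i .
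\]
Level $i$ is an \emph{ascent} if $a_i\ge0$ and a \emph{descent} if $a_i<0$. The order parameter is a list $\nu=(\nu_1,\dots,\nu_r)$ of probability measures with compact support in $[0,1)$, or in $[0,1)^D$ if there are $D$ species. We write
\[
\ext_\nu=\sup_{\nu_i\text{ a point mass, }i\text{ a descent}}\ \ \inf_{\nu_i,\ i\text{ an ascent}} .
\]
No ordering of the supports is imposed. For a bounded function $x$ that equals $1$ near $q=1$, the spherical entropy is
\begin{equation}\label{S}
S(x)=\frac12\int_0^1\Big[\frac1{I(q)}-\frac1{1-q}\Big]\dd q,\qquad I(q)=\int_q^1x(\bar q)\,\dd\bar q .
\end{equation}
Here and in \eqref{P}, $1/z$ means $+\infty$ when $z\le0$.

\subsection{The Hopfield Hamiltonian}

Let $\sigma\in\R^N$ with $|\sigma|^2=N$, and let $\dd\sigma$ be the uniform probability measure. Family $k$ has an order $d_k\ge1$ and a load $\alpha_k>0$. Its disorder $g_k$ consists of independent standard Gaussians $\xi^{k\mu}_{i_1\dots i_{d_k}}$, and its overlaps are
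\[
Y_{k\mu}(\sigma)=N^{-(d_k+1)/2}\sum_{i_1,\dots,i_{d_k}}\xi^{k\mu}_{i_1\dots i_{d_k}}\sigma_{i_1}\cdots\sigma_{i_{d_k}}\qquad(1\le\mu\le\alpha_kN).
\]
For larger $\mu$ we set $Y_{k\mu}=0$. Orders $1$ and $2$ give the pattern overlap $m_\mu$ and the correlation $c_\mu$ of \cite{N}. The partition sum is
\begin{equation}\label{Zhop}
Z=\int\dd\sigma\,\exp\Big[N\sum_\mu U(Y_{1\mu},\dots,Y_{r\mu})\Big].
\end{equation}
Write $Q_T(y)=\sum_ky_k^2/2T_k$. As in \cite{N}, $T_k$ is the spin temperature divided by the coupling of family $k$. We assume the following.

\medskip\noindent\textbf{(U)} $U$ is convex and even in each variable. There are $T_k\ge T_k'>n_k$ such that $Q_T\le U\le Q_{T'}$, and $U(y)=Q_T(y)+o(|y|^2)$ as $y\to0$.
\medskip

For the Hebbian choice $U=Q_T$ this only requires $n_k<T_k$. That is sharp apart from the borderline case. Indeed, at fixed $N$ one has $\log Z\ge(1-\eps)N\max_\sigma Y_{k1}^2/2T_k-C_{N,\eps}$, so $[Z]_n=\infty$ if $n_k>T_k$.

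\subsection{The free energy}

Each family has its own Parisi function and its own susceptibility,
\[
x_k(q)=n_k+\sum_{i\ge k}a_i\,\nu_i([0,q]),\qquad I_k(q)=\int_q^1x_k(\bar q)\,\dd(\bar q^{\,d_k}).
\]
For $\Theta\in[0,\infty)^r$ let
\begin{equation}\label{P}
\cP_\Theta(\nu)=S(x_1)+\frac12\sum_{k=1}^r\Big[\Theta_kI_k(0)+\alpha_k\int_0^1\frac{\dd(q^{d_k})}{T_k-I_k(q)}\Big].
\end{equation}
Let $U^*$ be the Legendre transform of $U$. The cost of the condensed patterns is
\[
V(\Theta)=\inf\Big\{\sum_lU^*(\theta_l):\ \text{finitely many }\theta_l\in\R^r,\ \ \sum_l\theta_{lk}^2=\Theta_k\ \text{ for all }k\Big\}.
\]

\begin{theorem}\label{th:hop}
Let $n\in[0,\infty)^r$ and assume \textup{(U)}. The partition sum \eqref{Zhop} satisfies
\[
\lim_{N\to\infty}\frac1N[Z]_n=\sup_{\Theta}\Big\{\ext_\nu\cP_\Theta(\nu)-V(\Theta)\Big\}.
\]
For $U=Q_T$ the limit is $\ext_\nu\cP_0(\nu)$.
\end{theorem}

At $n=0$ all $x_k$ equal one distribution function, and $\cP_0$ is the replica expression of \cite{N} at $m=c=0$. The quartic term of \cite{N} is $W=\beta(u_4m^4+v_4c^4+2w_4m^2c^2)/4$. It is covered at $n=0$ when its coefficients are nonnegative and $w_4^2\le u_4v_4$. In that case $W^{1/4}$ is a seminorm, and (U) holds once $W$ is continued affinely in $W^{1/4}$ beyond a large value. Since $\max_{\mu,\sigma}|Y_{k\mu}|$ has a Gaussian tail at speed $N$ beyond a constant, this changes $\E\log Z$ by $o(1)$.

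\subsection{Gaussian spherical models}

Take $D$ species $u_s\in\R^{N_s}$ with $|u_s|^2=N$ and $N_s/N\to\lambda_s>0$. Their overlaps form the vector $R(u,u')=(u_s\cdot u_s'/N)_s$. Inequalities, maxima $\vee$ and minima $\wedge$ of such vectors are taken by components. Let $H^1,\dots,H^r$ be independent centred Gaussian polynomials with
\[
\E H^i(u)H^i(u')=N\zeta_i(R(u,u')).
\]
Each $\zeta_i$ is a polynomial with nonnegative coefficients and $\zeta_i(0)=0$. Linear terms are allowed and convexity is not assumed. The disorder of level $i$ is $H^i$, and
\[
Z=\int\dd u\,e^{H^1(u)+\dots+H^r(u)},\qquad \Xi_i=\zeta_1+\dots+\zeta_i .
\]

\begin{theorem}\label{th:gauss}
For every $n\in[0,\infty)^r$,
\begin{equation}\label{primal}
\lim_{N\to\infty}\frac1N[Z]_n=\ext_\nu\Big\{\frac12\Xi_r(\one)-\frac12\sum_ia_i\int\Xi_i\,\dd\nu_i+\sum_s\lambda_sS(x^s)\Big\},
\end{equation}
where $x^s(q)=n_1+\sum_ia_i\,\nu_i(\{p:p_s\le q\})$.
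\end{theorem}

The case $r=1$, $n_1=0$ is the theorem of \cite{cm}; Appendix A puts it in this form. We denote that quenched limit by $F(\zeta)$.

\subsection{The dual form}

Let $\eta_s$ be convex and nondecreasing with $\eta_s(0)=0$. We set $\eta_s'(0-)=0$ and split the measure $\dd\eta_s'$ into $\eta_s''\dd q$ and a singular part. Let $\cH$ be the convex set of lists $\eta=(\eta_s)$ of such functions on $[0,1)$ for which $\dd\eta_s'=\lambda_s(1-q)^{-2}\dd q$ near $q=1$. In particular $\eta_s(q)\to\infty$ as $q\to1$. Write $\eta(p)=\sum_s\eta_s(p_s)$ and $\cS(\eta)=\sum_s\cS_s(\eta_s)$, where
\[
\cS_s(\eta_s)=-\frac12\int_0^1(1-q)\Big(\sqrt{\eta_s''}-\frac{\sqrt{\lambda_s}}{1-q}\Big)^2\dd q-\frac12\int_{[0,1)}(1-q)\,(\dd\eta_s')_{\rm sing}.
\]
Expanding the square on $[0,b]$ and dropping the rest gives
\begin{equation}\label{tangent}
\cS_s(\eta_s)\le\int_0^b\sqrt{\lambda_s\eta_s''}+\frac{\lambda_s}2\log(1-b)-\frac12\big[\eta_s(b)+(1-b)y\big]
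\end{equation}
for $b\in[0,1)$ and $\eta_s'(b-)\le y\le\eta_s'(b+)$. Equality holds if $y=\eta_s'(b+)$ and $\dd\eta_s'=\lambda_s(1-q)^{-2}\dd q$ on $(b,1)$. The equality case shows that $\cS$ is finite and concave. Define
\begin{equation}\label{dual}
\cU(\eta)=\cS(\eta)+\frac12\Xi_r(\one)-\frac12\sum_ia_i\max_{p\in[0,1)^D}\big[\Xi_i(p)-\eta(p)\big].
\end{equation}

\begin{lemma}\label{lem:dual}
The right side of \eqref{primal} equals $\sup_{\cH}\cU$.
\end{lemma}

\begin{proof}
Let $\cL(\nu,\eta)$ be \eqref{dual} with the $i$th maximum replaced by $\int(\Xi_i-\eta)\dd\nu_i$. Then $\cU(\eta)=\ext_\nu\cL(\nu,\eta)$. Let $I$ be associated with $x^s$ as in \eqref{S}, so that $\sum_ia_i\int(p_s-q)_+\dd\nu_i=1-q-I(q)$. For $b$ close to $1$, the terms of $\cL$ that contain $\eta_s$ therefore add up to
\[
\int_0^b\Big[\sqrt{\lambda_s\eta_s''}-\frac{\lambda_s}{2(1-q)}\Big]\dd q-\frac12\int_{[0,b]}I\,\dd\eta_s' .
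\]
Their supremum is $\lambda_sS(x^s)$, approached by truncations of $\eta_s''=\lambda_s/I_+^2$. Thus $\sup_\eta\cL$ is the functional in \eqref{primal}.

It remains to exchange $\sup_\eta$ with the infimum over the ascents, at fixed descents. Restrict the ascents to measures on $[0,b]^D$. This set is compact and convex, and $\cL$ is continuous and affine on it and concave in $\eta$, so the minimax theorem \cite{fan} applies. Pushing the ascents forward by $p\mapsto p\wedge b\one$ raises $\cL$ by at most $C(1-b)$, because $\eta$ is nondecreasing and the $\Xi_i$ are Lipschitz. Hence
\[
\inf\sup_\eta\cL\le\inf_{[0,b]^D}\sup_\eta\cL=\sup_\eta\inf_{[0,b]^D}\cL\le\sup_\eta\inf\cL+C(1-b).
\]
Let $b\to1$. The opposite inequality always holds.
\end{proof}

In particular, the quenched free energy is
\begin{equation}\label{quenched}
F(\zeta)=\sup_{\eta\in\cH}\cU_0(\zeta,\eta),\qquad \cU_0(\zeta,\eta)=\cS(\eta)+\tfrac12\zeta(\one)-\tfrac12\max(\zeta-\eta).
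\end{equation}

\section{Revealing the disorder in steps}

\subsection{An exact representation}

Write $H^i(u)=g_i\cdot\phi_i(u)$, where $g_i$ is a standard Gaussian vector and $\phi_i(u)\cdot\phi_i(u')=N\zeta_i(R(u,u'))$. Let $g_i$ be the increment of a Brownian motion $w$ over $[i-1,i]$. For $i-1<t\le i$ put $n(t)=n_i$ and $\phi_t=\phi_i$. The field revealed by time $t$ is $H_t(u)=\int_0^t\phi_{t'}(u)\cdot\dd w_{t'}$. Let $\cF_t$ be the filtration of $w$, enlarged by independent randomness in $\cF_0$. We write $\KL$ for relative entropy with respect to the uniform measure.

\begin{lemma}\label{lem:control}
One has
\begin{equation}\label{control}
[Z]_n=\max\ \E\Big[H_r(u)-\KL(\Lambda)+\int_0^rn(t)\Big(b_t\cdot\phi_t(u)-\frac12|b_t|^2\Big)\dd t\Big].
\end{equation}
The maximum is over bounded progressively measurable $b$ and $\cF_r$-measurable probability measures $\Lambda$ on the product of spheres. Given $\cF_r$, the point $u$ has law $\Lambda$.
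\end{lemma}

\begin{proof}
This is the Bou\'e--Dupuis argument, applied level by level. Let $X(t,g)$ be the result of \eqref{nest} for the increments after time $t$, when the coefficients accumulated so far equal $g$. Its first two derivatives in $g$ are bounded. On $(i-1,i)$ it solves $\partial_tX+\frac12\Delta X+\frac12n_i|\nabla X|^2=0$, with derivatives in $g_i$. Let the coefficients follow $\dd w+n(t)b_t\dd t$, and call their final value $g^b$. It\^o's formula gives
\[
\E X(r,g^b)-\frac12\E\int_0^rn|b|^2\dd t=[Z]_n-\frac12\E\int_0^rn|b-\nabla X|^2\dd t .
\]
The last term vanishes for the feedback $b=\nabla X$. The Gibbs variational principle for $X(r,g^b)$ now gives \eqref{control}.
\end{proof}

The functional in \eqref{control} is affine in the replica numbers, and their order plays no role in it.

\subsection{Bands and chains}

For a polynomial $G$ let
\[
\|G\|=\max_{k\le2}\ \sup_{|u_s|\le3\sqrt N}N^{k/2-1}|\nabla^kG(u)|,
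\]
with the operator norm for $k=2$. The usual net bound for Gaussian tensors gives $\E\|H_t\|^2\le C$. Also $\|g\cdot\phi_i\|\le C|g|/\sqrt N$.

Fix an integer $L$. Put $J=rL$, $t_j=j/L$ for $j\le J$, and $t_{J+1}=t_J$. The extra step $J+1$ will carry the thermal fluctuations of the spins. Let $N\Gamma_j(R)$ be the covariance of $H_{t_j}$, and put $\delta_j=\Gamma_j-\Gamma_{j-1}$. At step $j$ the old field is $K=H_{t_{j-1}}$ and the new field is $G=H_{t_j}-K$. Define the band field $B_m$ by
\begin{equation}\label{step}
H_{t_j}(m+v)-H_{t_{j-1}}(m)=B_m(v)+\nabla K(m)\cdot v+G(m).
\end{equation}
It is Lipschitz in $(m,v)$ with constant $C\sqrt N(\|K\|+\|G\|)$.

Let $m$ be deterministic with $R(m,m)=p$. On vectors with $v_s\perp m_s$ for all $s$, the field $B_m$ has covariance $N\psi_{j,p}(R(v,v'))$, where
\[
\psi_{j,p}(z)=\Gamma_j(p+z)-\Gamma_j(p)-\nabla\Gamma_{j-1}(p)\cdot z .
\]
For a covariance polynomial $\psi$, let ${\rm GS}(\psi,\ell)$ be the limit of $N^{-1}\E\max$ of the field over $R(v,v)=\ell$. By the Lipschitz bound it exists and equals $\lim_{\beta\to\infty}\beta^{-1}F(\beta^2\psi(\ell\,\cdot))$, where $\ell z=(\ell_sz_s)_s$. Put
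\[
\cE_j(p,p')={\rm GS}(\psi_{j,p},p'-p)\quad(j\le J),\qquad \cE_*(p)=F\big(\psi_{J+1,p}((\one-p)\,\cdot)\big).
\]
The same bound shows that these functions are continuous on $0\le p\le p'\le\one$.

A \emph{chain} is a sequence $p_0\le\dots\le p_J$ in $[0,1)^D$. Let $\cC_L$ be the supremum over chains of
\begin{equation}\label{chain}
\sum_{j=1}^J\Big[\cE_j(p_{j-1},p_j)+\frac12n(t_j)\delta_j(p_{j-1})\Big]+\cE_*(p_J)+\frac12\sum_s\lambda_s\log(1-p_{J,s}).
\end{equation}
Within level $i$ one has $\delta_j=\zeta_i/L$. Telescoping therefore gives
\begin{equation}\label{shift}
0\le\frac12\sum_{j=1}^Jn(t_j)\big[\delta_j(p_j)-\delta_j(p_{j-1})\big]\le\frac{c_0}L,\qquad c_0=\frac12\Xi_r(\one)\max_in_i .
\end{equation}

\begin{proposition}\label{prop:chain}
All limit points of $N^{-1}[Z]_n$ lie in $[\cC_L,\cC_L+c_0/L]$.
\end{proposition}

The centres $m$ in the proof depend on the old field, so we need an estimate that is uniform in $m$. A \emph{centre} is a pair $(p,e)$, with $p\in[0,1]^D$ and unit vectors $e_s\in\R^{N_s}$. It determines $m_s=\sqrt{Np_s}\,e_s$. An \emph{$\eps$-plan} at step $j\le J$ is a joint law $\pi$ of $(G,v)$ under which $G$ has its Gaussian law and
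\begin{equation}\label{plan}
v_s\perp e_s,\qquad R(v,v)\le\one-p,\qquad \|\E_\pi vv^{\sf T}\|_{\rm F}\le\eps N .
\end{equation}
Here $\|\cdot\|_{\rm F}$ is the Frobenius norm. The \emph{excess} of the plan, which is a function of $K$, is
\[
\E_\pi\big[N^{-1}B_m(v)-\cE_j(p,p+R(v,v))\big].
\]
At step $J+1$, a plan is a law $\pi$ of unit vectors $\hat v_s\perp e_s$ such that $v_s=\sqrt{N(1-p_s)}\,\hat v_s$ obeys \eqref{plan}. Its excess is $N^{-1}[\E_\pi B_m(v)-\KL(\pi)]-\cE_*(p)$.

Let $\Delta(p,e)$ be the supremum of the excess over $\eps$-plans. Let $\Delta(p,e;p')$ be the supremum over those with $R(v,v)=p'-p$, where $p'=\one$ at step $J+1$.

\begin{lemma}\label{lem:band}
At each step, as $N\to\infty$ and then $\eps\to0$,
\[
\E\sup_{p,e}\Delta(p,e)_+\to0,\qquad \E\sup_e|\Delta(p,e;p')|\to0\quad\text{for fixed }p\le p' .
\]
\end{lemma}

This is proved in Appendix B. In the next two subsections, which prove Proposition \ref{prop:chain}, constants may depend on $L$.

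\subsection{The lower bound}

Fix a chain and a deterministic $m_0$ with $R(m_0,m_0)=p_0$. At step $j\le J$, given $K$ and $m_{j-1}$, choose a plan whose excess is within $\eps$ of $\Delta(p_{j-1},e;p_j)$. The choice can be made measurable, because the excess is locally equicontinuous in $K$ and under rotations of the plan. Once $G$ is revealed, draw $v_j$ from the conditional law that the plan prescribes, and set $m_j=m_{j-1}+v_j$. Then $R(m_j,m_j)=p_j$. Take $b_t=\phi_t(m_{j-1})$ for $t_{j-1}<t\le t_j$.

At the last step write
\begin{equation}\label{polar}
u_s=\sqrt N\Big(\omega_se_s+\sqrt{1-\omega_s^2}\;\hat v_s\Big).
\end{equation}
Under the uniform measure the $\omega_s$ and $\hat v_s$ are independent, and $\omega_s$ has density proportional to $(1-\omega^2)^{(N_s-3)/2}$. Under $\Lambda$, let $\hat v$ follow an almost optimal plan $\pi$, and let the $\omega_s$ be independently conditioned on $|\omega_s-\sqrt{p_{J,s}}|\le1/N$. Then $|u-m_J-v_{J+1}|=o(1)$ and
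\[
\KL(\Lambda)=\KL(\pi)-\frac12\sum_sN_s\log(1-p_{J,s})+O(\log N).
\]

Now sum \eqref{step} over $j$. The terms $G(m_{j-1})$ have mean zero. By \eqref{plan}, the conditional mean of $v_j$ has length at most $\sqrt{\eps N}$, so the gradient terms have mean $O(N\sqrt\eps)$. Again by \eqref{plan}, $R(m_l,v_j)=O(\sqrt\eps)$ in $L^2$ for $l<j$. Hence $R(m_{j-1},u)=p_{j-1}+O(\sqrt\eps)+o(1)$, and the time integral in \eqref{control} has mean
\[
\frac N2\sum_{j=1}^Jn(t_j)\delta_j(p_{j-1})+O(N\sqrt\eps)+o(N).
\]
Lemma \ref{lem:band} evaluates the band terms. Letting $N\to\infty$ and then $\eps\to0$ shows that $\liminf N^{-1}[Z]_n$ is at least \eqref{chain}.

\subsection{The upper bound}

Take an optimal $(b,\Lambda)$ in \eqref{control}. We first reveal a little information about $u$. Let $y=\sqrt\vartheta\,u+z$ with $z$ an independent standard Gaussian vector, and set
\[
\cG_j=\cF_{t_j}\vee\sigma(y),\qquad m_j=\E[u|\cG_j],\qquad C_j={\rm Cov}(u|\cG_j).
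\]
The Gaussian channel obeys $-\frac{\dd}{\dd\vartheta}\E\,{\rm tr}\,C_j=\E\|C_j\|_{\rm F}^2$ \cite{eldan,em}, and ${\rm tr}\,C_j\le DN$. So there is a $\vartheta\le N^{-1/2}$ with
\begin{equation}\label{pin}
\sum_{j=0}^J\E\|C_j\|_{\rm F}^2\le CN^{3/2}.
\end{equation}
The mutual information between $y$ and $(\cF_r,u)$ is at most $\vartheta DN/2=O(\sqrt N)$.

Put $p_j=R(m_j,m_j)$, $m_{J+1}=u$ and $v_j=m_j-m_{j-1}$. Since $\E[v_jv_j^{\sf T}|\cG_{j-1}]\preceq C_{j-1}$, \eqref{pin} gives $p_j=p_{j-1}+R(v_j,v_j)+o(1)$ in $L^2$. Thus the $p_j$ are within $o(1)$ of a random nondecreasing sequence in $[0,1]^D$.

\emph{The time integral.} For $t_{j-1}<t\le t_j$ the vector $b_t$ is $\cG_j$-measurable. Therefore
\[
\E\big[b_t\cdot\phi_t(u)-\tfrac12|b_t|^2\big]\le\tfrac12\E\big|\E[\phi_t(u)|\cG_j]\big|^2=\tfrac12NL\,\E\,\delta_j(R(u,u')),
\]
where $u'$ is a conditionally independent copy of $u$ given $\cG_j$. By \eqref{pin}, $R(u,u')-p_j\to0$ in $L^2$. The integral thus contributes at most $\frac N2\sum_jn(t_j)\E\delta_j(p_j)+o(N)$.

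\emph{The steps $j\le J$.} We again sum \eqref{step}. The gradient terms have mean zero because $(m_j)$ is a martingale. Given $\cG_{j-1}$, the law of the coefficients of $G$ has expected relative entropy $O(\sqrt N)$ with respect to their Gaussian law. Talagrand's transport inequality \cite{t2} then couples $G$ to a field $\tilde G$ that has exactly the Gaussian law given $\cG_{j-1}$, with $\E\|G-\tilde G\|=O(N^{-1/4})$. In particular $\E G(m_{j-1})=o(N)$.

Let $e_s$ be the direction of $m_{j-1,s}$, chosen arbitrarily if that vector vanishes. Project $v_{j,s}$ on $e_s^\perp$, and shorten it if necessary so that $R(v,v)\le\one-p_{j-1}$. By \eqref{pin}, the result $\tilde v_j$ differs from $v_j$ by $o(\sqrt N)$ in $L^2$. Hence $\|\E[\tilde v_j\tilde v_j^{\sf T}|\cG_{j-1}]\|_{\rm F}=o(N)$ in $L^1$. For each $\eps>0$, the conditional law of $(\tilde G,\tilde v_j)$ is then an $\eps$-plan with probability tending to one. Lemma \ref{lem:band} gives
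\[
\E B_{m_{j-1}}(v_j)\le N\,\E\,\cE_j\big(p_{j-1},p_{j-1}+R(\tilde v_j,\tilde v_j)\big)+o(N).
\]

\emph{The last step.} Let $\Lambda'$ be the law of $u$ given $\cG_J$. The information bound gives $\E\KL(\Lambda')\le\E\KL(\Lambda)+O(\sqrt N)$. Use the coordinates \eqref{polar} around $m_J$. Then $\omega_s-\sqrt{p_{J,s}}\to0$ in $L^2$, so $v_{J+1,s}$ is within $o(\sqrt N)$ of $\sqrt{N(1-p_{J,s})}\,\hat v_s$. The conditional law $\pi$ of $\hat v$ is therefore an $\eps$-plan with probability tending to one.

The reference measure is a product, so $\KL(\Lambda')$ is at least $\KL(\pi)$ plus the relative entropy of $\omega$. For $\kappa>0$, the reference mean of $(1-\omega_s^2+\kappa)^{-N_s/2}$ is $O(\sqrt N)$. The entropy inequality then gives
\[
\E\KL(\Lambda')\ge\E\KL(\pi)-\frac12\sum_sN_s\,\E\log(1-p_{J,s}+\kappa)-o(N),
\]
while Lemma \ref{lem:band} gives $\E[B_{m_J}(v_{J+1})-\KL(\pi)]\le N\,\E\,\cE_*(p_J)+o(N)$.

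Add these estimates and use \eqref{shift} and uniform continuity. This bounds $\limsup N^{-1}[Z]_n-c_0/L$ by the maximum of \eqref{chain} over nondecreasing sequences in $[0,1]^D$, with $\kappa$ added inside the logarithm. By compactness that maximum decreases to $\cC_L$ as $\kappa\to0$. Proposition \ref{prop:chain} is proved. \qed

\section{Summing the chain}

\subsection{The energy of one band}

For convex functions $\eta_s$ on $[0,\ell_s]$ put $A(\eta)=\sum_s\int_0^{\ell_s}\sqrt{\lambda_s\eta_s''}$.

\begin{lemma}\label{lem:gs}
Let $\psi$ be a covariance polynomial.

\textup{(i)} If the $\eta_s$ are continuous, convex and nondecreasing, and $\psi-\eta$ attains its maximum over $[0,\ell]$ at $\ell$, then ${\rm GS}(\psi,\ell)\ge A(\eta)$.

\textup{(ii)} For each $\eps>0$ there are convex $\eta_s$ with $0\le\eta_s'\le\partial_s\psi(\ell)$ such that $\psi-\eta\le\psi(\ell)-\eta(\ell)+\eps$ on $[0,\ell]$, and ${\rm GS}(\psi,\ell)\le A(\eta)+\eps$.
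\end{lemma}

\begin{proof}
Discard the species with $\ell_s=0$. Since $A$ is invariant under rescaling of the arguments, we may take $\ell=\one$ and $\eta_s(0)=0$.

(i) Fix $b<1$ and replace $\eta_s$ by its chord on $[b,1]$, which raises it. Multiply by $\beta^2$, and add the function that vanishes with its derivative on $[0,b]$ and has second derivative $\lambda_s(1-q)^{-2}$ beyond. The result lies in $\cH$. By \eqref{quenched} and the equality case of \eqref{tangent},
\[
F(\beta^2\psi)\ge\sum_s\Big[\beta\int_0^b\sqrt{\lambda_s\eta_s''}+\frac{\lambda_s}2\log(1-b)\Big].
\]
Divide by $\beta$, let $\beta\to\infty$, and then let $b\to1$.

(ii) Take $\tilde\eta\in\cH$ within $1$ of the supremum \eqref{quenched} for $\beta^2\psi$. Define $\eta_s'=\min(\beta^{-2}\tilde\eta_s',\partial_s\psi(\one))$, and let $b_s<1$ be the point where the truncation begins. Both $\psi-\eta$ and $\beta^2\psi-\tilde\eta$ are nonincreasing in $p_s$ beyond $b_s$. Hence $\max(\beta^2\psi-\tilde\eta)=\beta^2\max(\psi-\eta)$. Inequality \eqref{tangent} at $b_s$ gives $\cS(\tilde\eta)\le\beta A(\eta)-\frac12\beta^2\eta(\one)$. Therefore
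\[
0\le F(\beta^2\psi)\le1+\beta A(\eta)-\tfrac12\beta^2\big[\max(\psi-\eta)-\psi(\one)+\eta(\one)\big].
\]
By Cauchy--Schwarz, $A(\eta)\le\sum_s\sqrt{\lambda_s\partial_s\psi(\one)}$. The bracket, which is nonnegative, is thus $O(1/\beta)$. Both claims follow for large $\beta$.
\end{proof}

\subsection{Cutting and gluing}

\begin{proposition}\label{prop:glue}
One has $\cC_L\le\sup_\cH\cU\le\cC_L+c_0/L$.
\end{proposition}

\begin{proof}
For $\eta\in\cH$ put $f_j=\Gamma_j-\eta$ and $M_j=\max f_j$, so that $M_0=0$. The mixed derivatives of $\Gamma_j$ are nonnegative, and $\eta$ is a sum over species. Hence
\begin{equation}\label{super}
f_j(p)+f_j(p')\le f_j(p\vee p')+f_j(p\wedge p').
\end{equation}
Summation by parts turns \eqref{dual} into
\begin{equation}\label{abel}
\cU(\eta)=\cS(\eta)+\frac12\Gamma_J(\one)-\frac12M_J+\frac12\sum_{j=1}^Jn(t_j)(M_j-M_{j-1}).
\end{equation}
Given a chain, define the pieces of $\eta$ by
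\[
\eta^j_s(z)=\eta_s(p_{j-1,s}+z)-\eta_s(p_{j-1,s})-z\,\partial_s\Gamma_{j-1}(p_{j-1}).
\]
Here $0\le z\le p_{j,s}-p_{j-1,s}$ for $j\le J$, and $0\le z<1-p_{J,s}$ for $j=J+1$. They satisfy
\begin{equation}\label{piece}
f_j(p_{j-1}+z)-f_j(p_{j-1})=\psi_{j,p_{j-1}}(z)-\eta^j(z).
\end{equation}
Let $\psi^*(z)=\psi_{J+1,p_J}((\one-p_J)z)$ and $\eta^*(z)=\eta^{J+1}((\one-p_J)z)$. If the $\eta^*_s$ are nondecreasing, then $\eta^*\in\cH$. In that case \eqref{piece} and the equality case of \eqref{tangent} give
\begin{equation}\label{last}
\sum_{j=1}^JA(\eta^j)+\cU_0(\psi^*,\eta^*)+\frac12\sum_s\lambda_s\log(1-p_{J,s})=\cS(\eta)+\frac12\Gamma_J(\one)-\frac12\max_{p\ge p_J}f_J(p).
\end{equation}

\emph{Cutting.} Fix $\eta\in\cH$. We choose a chain of maximizers $p_j$ of the $f_j$, starting from $p_0=0$. Suppose $p_{j-1}$ is chosen and $p$ maximizes $f_j$. Since $\delta_j$ is nondecreasing, $f_j(p\wedge p_{j-1})\le f_j(p_{j-1})$. By \eqref{super}, $p_j=p\vee p_{j-1}$ also maximizes $f_j$.

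Maximality implies $\eta_s'(p_{j,s}+)\ge\partial_s\Gamma_j(p_j)$, so all pieces are nondecreasing. By \eqref{piece} and Lemma \ref{lem:gs}(i), $\cE_j(p_{j-1},p_j)\ge A(\eta^j)$. By \eqref{quenched}, $\cE_*(p_J)\ge\cU_0(\psi^*,\eta^*)$. Finally $M_j-M_{j-1}\le\delta_j(p_j)$. Combining \eqref{abel}, \eqref{last} and \eqref{shift} yields $\cU(\eta)\le\cC_L+c_0/L$.

\emph{Gluing.} Fix a chain and $\eps>0$. For $j\le J$ take $\eta^j$ from Lemma \ref{lem:gs}(ii). Take $\eta^*\in\cH$ with $\cU_0(\psi^*,\eta^*)\ge\cE_*(p_J)-\eps$. Let $\eta_s$ be the continuous function that vanishes on $[0,p_{0,s}]$ and has these pieces. Its slope on the $j$th interval lies between $\partial_s\Gamma_{j-1}(p_{j-1})$ and $\partial_s\Gamma_j(p_j)$. Beyond $p_{J,s}$ it is at least $\partial_s\Gamma_J(p_J)$. These numbers are nondecreasing in $j$, so $\eta\in\cH$.

We claim that
\begin{equation}\label{push}
f_j(p)\le f_j(p\vee p_j)+j\eps\qquad\text{for all }p\in[0,1)^D,\ 0\le j\le J .
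\end{equation}
By \eqref{super} it suffices to treat $p\le p_j$. For $j=0$ both sides then vanish. For $j\ge1$, the induction hypothesis and the monotonicity of $\delta_j$ give $f_j(p)\le f_j(p\vee p_{j-1})+(j-1)\eps$. By \eqref{piece} and the choice of $\eta^j$, $f_j(p\vee p_{j-1})\le f_j(p_j)+\eps$. This proves the claim.

Evaluate $f_j$ at $p\vee p_{j-1}$, where $p$ maximizes $f_{j-1}$. By \eqref{push}, this gives $M_j-M_{j-1}\ge\delta_j(p_{j-1})-J\eps$. Also by \eqref{push}, $\max_{p\ge p_J}f_J\ge M_J-J\eps$. Since $n\ge0$, \eqref{abel} and \eqref{last} show that \eqref{chain} is at most $\cU(\eta)+O(\eps)$. Let $\eps\to0$.
\end{proof}

As $L\to\infty$, Propositions \ref{prop:chain} and \ref{prop:glue} give $N^{-1}[Z]_n\to\sup_\cH\cU$. With Lemma \ref{lem:dual}, this proves Theorem \ref{th:gauss}. \qed

\section{Incorporating patterns and structures}

We now prove Theorem \ref{th:hop}. Two inequalities let us take sums out of the nested average. For a Gaussian model and $n'\ge n$, Jensen's inequality and \eqref{control} give
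\begin{equation}\label{lipn}
0\le[Z]_{n'}-[Z]_n\le\frac N2\sum_i(n_i'-n_i)\zeta_i(\one).
\end{equation}
For $0<\kappa\le1$ put $n^\kappa_i=n_i\vee\kappa$. Subadditivity of $z^\kappa$ and Minkowski's inequality in the spaces $L^{n_i^\kappa/\kappa}$ give
\begin{equation}\label{subadd}
\exp\Big(\kappa\Big[\sum_lZ_l\Big]_{n^\kappa}\Big)\le\sum_l\exp\big(\kappa[Z_l]_{n^\kappa}\big).
\end{equation}
We also use that $[Z]_n$ is a convex functional of $\log Z$, by H\"older's inequality.

\subsection{The non-condensed patterns}

Let $Y_{k0}$ be one more independent overlap on level $k$. For $T_k>n_k$ define
\[
Z_{\Theta,T}=\int\dd\sigma\,\exp\Big[N\sum_k\sqrt{\Theta_k}\,Y_{k0}+N\sum_{k}\sum_{\mu\ge1}\frac{Y_{k\mu}^2}{2T_k}\Big],
\]
where family $k$ may have $\alpha_kN+o(N)$ members. Write the quadratic factor of family $k$ as the average of $\exp(\sqrt N\sum_\mu\tau_{k\mu}Y_{k\mu})$ over independent centred Gaussians $\tau_{k\mu}$ of variance $1/T_k$.

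At fixed $|\tau_k|^2=N\rho_k$ this gives a Gaussian model $Z_\Theta(\rho)$. It has species $0$ for the spins and species $k$ for $\tau_k$, with
\[
\lambda_0=1,\qquad\lambda_k=\alpha_k,\qquad\zeta_k(p)=(\Theta_k+\rho_kp_k)\,p_0^{d_k}.
\]
Call its limiting free energy $\varphi_\Theta(\rho)$. This is a finite convex function of the amplitudes $\pm\sqrt{\rho_k}$, hence continuous. The sum $Z_\Theta(\rho)$ is nondecreasing in $\rho$. Comparing $n$ with $0$ in \eqref{lipn} gives
\begin{equation}\label{growth}
\frac1N[Z_\Theta(\rho)]_n\le\sum_k\Big[C\sqrt{\Theta_k+\rho_k}+\frac12n_k(\Theta_k+\rho_k)\Big].
\end{equation}
The variable $\rho_k$ has the large deviation rate $\mathcal R_k(\rho)=\frac12[T_k\rho-\alpha_k-\alpha_k\log(T_k\rho/\alpha_k)]$. We claim that
\begin{equation}\label{laplace}
\Phi(\Theta,T):=\lim_{N\to\infty}\frac1N[Z_{\Theta,T}]_n=\sup_\rho\Big[\varphi_\Theta(\rho)-\sum_k\mathcal R_k(\rho_k)\Big].
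\end{equation}

Divide the range of $\rho$ into small cubes. Keeping one cube gives the lower bound. For the upper bound, evaluate $Z_\Theta$ at the upper corner of each cube and apply \eqref{subadd}, with $n^\kappa_k<T_k$. By \eqref{growth} and the Chernoff bound for $\rho$, the cubes outside a bounded set are negligible. The finitely many others are handled by Theorem \ref{th:gauss}, and \eqref{lipn} allows $\kappa\to0$. This proves \eqref{laplace}.

The bounded set can be chosen locally uniformly in the parameters. So $\Phi$ is locally Lipschitz in $n$ and $T$, uniformly for bounded $\Theta$. The same summation gives, for large $N$ and all $\Theta$,
\begin{equation}\label{growth2}
\frac1N[Z_{\Theta,T}]_{n^\kappa}\le C+\sum_k\Big[C\sqrt{\Theta_k}+\frac12n_k^\kappa\Theta_k\Big].
\end{equation}

\subsection{Eliminating the auxiliary species}

We insert the dual form \eqref{dual} of $\varphi_\Theta$ in \eqref{laplace}. For $k\ge1$, regard $\eta_k$ as a function of $z=\rho_kp_k\in[0,\rho_k)$, and put
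\[
P_k(y)=\max_z\,[yz-\eta_k(z)]\qquad(0\le y\le1).
\]
This function is convex, nondecreasing and Lipschitz, with $P_k(0)=0$. The $i$th maximum in \eqref{dual} becomes $\max_q[\tilde\Xi_i(q)-\eta_0(q)]$, where
\[
\tilde\Xi_i(q)=\sum_{k\le i}\big[\Theta_kq^{d_k}+P_k(q^{d_k})\big].
\]

Let $b=P_k'(1-)$. Then $1$ is a subgradient of $\eta_k$ at $b$, and $\eta_k(b)=b-P_k(1)$. Moreover $\int_0^b\sqrt{\eta_k''}=\int_0^1\sqrt{P_k''}$, since both equal $\int\sqrt{\dot z\dot y}$ for a Lipschitz parametrization of the monotone curve $y\in\partial\eta_k(z)$. So \eqref{tangent}, in the variable $z$, gives
\begin{align*}
\cS_k(\eta_k)+\frac{\rho_k}2-\mathcal R_k(\rho_k)&\le\int_0^1\sqrt{\alpha_kP_k''}+\frac12\Big[P_k(1)-T_k\rho_k+\alpha_k+\alpha_k\log\frac{T_k(\rho_k-b)}{\alpha_k}\Big]\\
&\le\int_0^1\sqrt{\alpha_kP_k''}+\frac12\big[P_k(1)-T_kb\big].
\end{align*}
For any such $P_k$, equality can be reached. Take $\rho_k=b+\alpha_k/T_k$, let $\eta_k$ be the Legendre transform of $P_k$ on $[0,b]$, and continue it with $\eta_k'(b+)=1$ and $\eta_k''=\alpha_k(\rho_k-z)^{-2}$. It follows that
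\begin{multline}\label{hopdual}
\Phi(\Theta,T)=\sup_{\eta_0,P}\Big\{\cS_0(\eta_0)+\sum_k\Big[\int_0^1\sqrt{\alpha_kP_k''}-\frac{T_k}2P_k'(1-)\Big]\\
+\frac12\tilde\Xi_r(1)-\frac12\sum_ia_i\max(\tilde\Xi_i-\eta_0)\Big\}.
\end{multline}

Now repeat the proof of Lemma \ref{lem:dual}. Replace the maxima by integrals against the $\nu_i$. With $y=q^{d_k}$, the terms that contain $P_k$ add up to
\[
\int_0^1\sqrt{\alpha_kP_k''}\,\dd y-\frac12\int_{[0,1)}\big(T_k-I_k(q)\big)\,\dd P_k'(y).
\]
Their supremum is $\frac12\alpha_k\int\dd y/(T_k-I_k)$. The terms with $\Theta_k$ give $\frac12\Theta_kI_k(0)$, and those with $\eta_0$ give $S(x_1)$. So the supremum over $(\eta_0,P)$ is $\cP_\Theta(\nu)$.

The functional is concave in $(\eta_0,P)$, so the minimax theorem applies as before. Pushing the ascents into $[0,1-\eps]$ now costs at most $C\eps[1+\sum_kP_k'(1-)]$. Up to $C\eps$, this amounts to lowering each $T_k$ by $2C\eps$ in \eqref{hopdual}. Hence
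\[
\Phi(\Theta,T)\le\ext_\nu\cP_\Theta(\nu)\le\Phi(\Theta,T-2C\eps)+C\eps .
\]
By continuity in $T$, we conclude that $\Phi(\Theta,T)=\ext_\nu\cP_\Theta(\nu)$. At $\Theta=0$ this is Theorem \ref{th:hop} for $U=Q_T$.

\subsection{The condensed patterns}

It remains to show that $N^{-1}[Z]_n\to\sup_\Theta[\Phi(\Theta,T)-V(\Theta)]$. For the lower bound, use $U(y)\ge\theta_l\cdot y-U^*(\theta_l)$ for finitely many patterns $l$, and $U\ge Q_T$ for the others. The field $\sum_l\theta_{lk}Y_{kl}$ has the law of $\sqrt{\Theta_k}\,Y_{k0}$, so \eqref{laplace} applies.

For the upper bound, fix a small $\eps>0$. By (U), $U\le Q_{T-\eps}$ near the origin. Outside that neighbourhood, $U(y)=\theta\cdot y-U^*(\theta)$ for a subgradient $\theta$. Since $|\theta||y|\ge U(y)\ge Q_T(y)$, it satisfies $|\theta|\ge\delta$ for some $\delta=\delta(\eps)>0$. Round each $|\theta_k|$ up to a multiple of a small $\gamma$, and give it the sign of $y_k$. Let $U^*_\gamma(\theta)$ be the minimum of $U^*$ over the cube of half-side $\gamma$ around $\theta$. Then
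\[
e^{NU(y)}\le e^{NQ_{T-\eps}(y)}+\sum_{\theta\in\gamma\mathbb Z^r,\ |\theta|\ge\delta}e^{N[\theta\cdot y-U^*_\gamma(\theta)]}.
\]

Insert this for every pattern, expand the product and apply \eqref{subadd}. Consider a term in which the patterns $l$ of some set carry vectors $\theta_l$, and let $\Theta_k=\sum_l\theta_{lk}^2$. Its nested average is at most
\[
[Z_{\Theta,T-\eps}]_{n^\kappa}-N\sum_lU_\gamma^*(\theta_l).
\]
Indeed, restoring the missing quadratic terms with independent patterns increases the sum. Also, the nested average is even and convex in $\sqrt{\Theta_k}$, hence nondecreasing in $\Theta_k$; this covers the patterns with $l>\alpha_kN$.

By (U), $U^*(\theta)\ge\frac12\sum_kT_k'\theta_k^2$ with $T_k'>n_k$. Let $\kappa$ and $\gamma/\delta$ be small. By \eqref{growth2}, the last display is then at most $-cN\sum_l|\theta_l|^2$ whenever $\sum_l|\theta_l|^2>\Theta_{\max}$. Here $c>0$ and the large constant $\Theta_{\max}$ do not depend on the small parameters. These terms contribute to \eqref{subadd} at most
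\[
e^{-\kappa cN\Theta_{\max}/2}\Big(1+\sum_{\theta\in\gamma\mathbb Z^r,\ |\theta|\ge\delta}e^{-\kappa cN|\theta|^2/2}\Big)^{CN}=o(1),
\]
which is negligible because $Z\ge1$.

The other terms have at most $\Theta_{\max}/\delta^2$ condensed patterns. There are polynomially many of them, of finitely many types, so the largest one decides. Let $N\to\infty$, and then $\kappa$, $\gamma$ and $\eps$ tend to zero in this order. The continuity of $U^*$ and the Lipschitz property of $\Phi$ give the upper bound. Theorem \ref{th:hop} is proved. \qed

\section{Aspects of the phase diagram with two replica numbers}

Take the two families of \cite{N} with $U=Q_T$. The patterns have order $1$, load $\alpha$, parameter $T_p$ and replica number $0$. The pair structures have order $2$, load $\alpha_c$, parameter $T_c$ and replica number $n<T_c$. Write $\Phi^{\rm slow}(n)$ for the free energy when the structures are slower than the patterns, and $\Phi^{\rm fast}(n)$ when they are faster. Both are nondecreasing in $n$, and at $n=0$ both equal the quenched value $\Phi_0$.

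\begin{corollary}\label{cor}
\textup{(a)} If $T_c>1+n$ and $\alpha_c(1+n)\le(T_c-1)(T_c-1-n)$, then $\Phi^{\rm slow}(n)=\Phi_0$.

\textup{(b)} If $T_p<\min(n,1)$, then $\Phi^{\rm fast}(n)>\Phi_0$.

\textup{(c)} If $0<T_c-1<\alpha_c<(T_c-1)^2$, there is an $n_*\in(0,T_c)$ such that $\Phi^{\rm slow}(n)=\Phi_0$ for $n<n_*$ and $\Phi^{\rm slow}(n)>\Phi_0$ for $n_*<n<T_c$.
\end{corollary}

\begin{proof}
(a) For $n>0$ there is one descent, at a point $q_1$. If $x$ is the distribution function of $\nu_2$, the patterns see $x$, while the spins and the structures see $x+n1_{[0,q_1)}$. Compare with the quenched functional at $x$, in which all susceptibilities are at most $1$. The entropy falls by at least $nq_1^2/[4(1+n)]$. The structure term rises by at most $\alpha_cnq_1^4/[4(T_c-1)(T_c-1-n)]$. So $\Phi^{\rm slow}(n)\le\Phi_0$.

(b) By monotonicity we may take $n\le1$, so that there is no descent. The spins and the patterns see a distribution function $x_1$, and the structures see $x_2\ge x_1\vee n$. If $\cP_0$ is finite, then $\int_0^1x_1\le T_p$, hence $x_1(q)\le T_p/(1-q)$. Thus $x_2-x_1\ge c$ on $[0,c]$, for some $c>0$ that depends only on $n$ and $T_p$. It follows that $\cP_0$ exceeds the quenched functional at $x_1$ by at least $\alpha_cc^5/4T_c^2$.

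(c) Part (a) applies for small $n$, so it suffices to show that $\Phi^{\rm slow}(n)\to\infty$ as $n\to T_c$. Dropping the patterns lowers $Z$. For $n>1$, Theorem \ref{th:hop} with $r=1$ then gives, for every $q<1$,
\[
2n\,\Phi^{\rm slow}(n)\ge(n-1)\log(1-q)+\alpha_c\log\frac{T_c-1+q^2}{T_c-1-(n-1)q^2}.
\]
As $n\to T_c$ the right side tends to $-(\alpha_c-T_c+1)\log(1-q)+O(1)$, which diverges as $q\to1$.
\end{proof}

As an example take $T_c=\alpha_c=6$ and $T_p<1$. For $T_p<n\le19/11$ one has $\Phi^{\rm slow}(n)=\Phi_0<\Phi^{\rm fast}(n)$. So the problem cannot be reduced to the ordered one by sorting the temperatures. For $n>n_*$ the descent cannot be placed at $q_1=0$, since that choice gives $\Phi_0$. Every nearly optimal Parisi function then exceeds $1$ near $q=0$ and equals $1$ near $q=1$. The negative part of the Parisi measure is therefore really present.

\section{Discussion and outlook}

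For the spherical models treated here, the Crisanti--Sommers functional remains valid when the replica numbers are not ordered. What changes is the set of trial functions and the order of the extremizations. If $n_1\le\dots\le n_r\le1$, formula \eqref{primal} is a convex minimization. If $n_1\ge\dots\ge n_r\ge1$, it is a supremum over at most $r$ points. In between, replica symmetry may break to any depth at an ascent, while one atom suffices at each descent. Formula \eqref{control} suggests an interpretation: cold slow couplings write a memory into the system, and gain from it only as far as the spins commit to it before the faster disorder is known.

Several questions remain. We have not determined the shape of the optimal measures, so the continuous replica symmetry breaking predicted in \cite{N} and the full phase diagram are still to be established. Negative replica numbers are excluded, since the control in \eqref{control} would then act against the spins. For Ising spins Lemma \ref{lem:control} holds unchanged, but a band depends on the whole empirical distribution of its centre; we expect a Parisi equation with the same signed measure. Finally, it would be of interest to derive the nested averages from a Langevin dynamics and to observe the transition at $n_*$ there.

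\appendix
\section{The quenched formula}

We use Theorem 1.1 of \cite{cm}, with the definitions (2.23)--(2.26) of that paper, at $t=1/2$ and without deterministic or cascade field. After rescaling the overlaps and $N$, it states that $F(\zeta)=\lim N^{-1}\E\log Z$ exists and equals
\begin{equation}\label{CM}
\frac12\zeta(\one)+\inf_p\Big\{\sum_s\lambda_s\Sigma(p_s)-\frac12\int_0^1\zeta(p(a))\,\dd a\Big\},\qquad 2\Sigma(p_s)=\sup_h\Big\{\Psi(h)+\int_0^1hp_s\Big\}.
\end{equation}
The paths $p:[0,1)\to[0,1]^D$ and $h:[0,1)\to[0,\infty)$ are right-continuous, nondecreasing and bounded. With $\bar h=\sup h$,
\[
\Psi(h)=\inf_{b:\,J_b(0)>0}\Big\{\int_0^{\bar h}\frac{\dd y}{J_b(y)}+b-1-\log b-\bar h\Big\},\qquad J_b(y)=b-\bar h+\int_0^1(h\vee y).
\]
The relation of this formula to the Crisanti--Sommers form is announced in \cite{cm} and studied in \cite{convex}. We include a short derivation.

Since $\Sigma$ is nondecreasing and $\zeta$ is Lipschitz, we may restrict \eqref{CM} to paths that stay away from $1$. Let $p$ be such a scalar path, with supremum $\bar p$ and distribution function $x$, and let $I$ be as in \eqref{S}. We show that $\Sigma(p)=S(x)$.

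The expression that defines $\Psi$ is convex in $b$, and is minimal at the unique $b$ with $\int_0^\infty J_b^{-2}=1$. Put $y(q)=\int_0^qI^{-2}$ and $h=y(p)$. For $b=1/(1-\bar p)$ one has $J_b(y(q))=1/I(q)$, since both sides agree at $\bar p$ and have derivative $x/I^2$. Hence $\int_0^\infty J_b^{-2}=1$, and this $b$ is optimal. Furthermore
\[
\int_0^1h(1-p)=\int_0^1\frac{I-(1-q)x}{I^2}\,\dd q=\frac1{I(0)}-1=b-1-\bar h+\int_0^1h .
\]
It follows that
\begin{equation}\label{legendre}
\Psi(h)+\int_0^1hp=\int_0^{\bar p}\frac{\dd q}I+\log(1-\bar p)=2S(x).
\end{equation}
Thus $\Sigma(p)\ge S(x)$.

Conversely, take any $h$ with its optimal $b$, and set $\tilde p=\int_0^hJ_b^{-2}$. Define $\tilde x,\tilde I,\tilde y$ from $\tilde p$. At the point $q=\int_0^yJ_b^{-2}$ one finds $\tilde I(q)=\int_y^\infty J_b'/J_b^2=1/J_b(y)$. Hence $h=\tilde y(\tilde p)$, and \eqref{legendre} holds for $(h,\tilde p)$. Let $\tilde\eta$ be a primitive of $\tilde y$. Convexity of $1/I$ and of $\tilde\eta$ gives
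\[
2S(x)-2S(\tilde x)\ge\int_0^1\frac{\tilde I-I}{\tilde I^2}\,\dd q=\int_0^1\big[\tilde\eta(p)-\tilde\eta(\tilde p)\big]\ge\int_0^1h(p-\tilde p).
\]
So $\Psi(h)+\int hp\le2S(x)$, and $\Sigma(p)=S(x)$.

Finally, $\zeta$ has nonnegative mixed derivatives. Among measures with given marginals, $\int\zeta\,\dd\nu$ is therefore largest for the monotone coupling \cite{lorentz}. The infimum over paths in \eqref{CM} thus equals the infimum over all $\nu$. This is \eqref{primal} for $r=1$ and $n_1=0$.

\section{Uniform control of the bands}

We prove Lemma \ref{lem:band}. Split $B_m=B^K+B^G$ into the parts that come from the old and the new field. The part $B^K$ has no linear term, so its covariance polynomial obeys
\begin{equation}\label{quadr}
|\psi^K(z)|\le C|z|^2\qquad(z\in[-1,1]^D).
\end{equation}
In the first two steps the centre $(p,e)$ and $\eps$ are fixed. The laws involved do not depend on $e$.

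\medskip\noindent\emph{Step 1: $\limsup_N\E\Delta(p,e)\le0$.} For $j\le J$ the excess is at most
\[
\E_G\max_v\big[N^{-1}B_m(v)-\cE_j(p,p+R(v,v))\big].
\]
At a fixed value of $R(v,v)$ this maximum tends to $0$ in $L^1$, by the definition of $\cE_j$ and Gaussian concentration. A finite net of radii and the Lipschitz bound cover all values. At step $J+1$ the claim follows from the Gibbs variational principle.

\medskip\noindent\emph{Step 2: $\liminf_N\E\Delta(p,e;p')\ge0$.} We follow Chatterjee \cite{chatterjee}. Let $\tilde B$ be an independent copy of $B^K$. For $0\le\gamma<1$ put
\[
B^\gamma=\sqrt\gamma\,B^K+\sqrt{1-\gamma}\,\tilde B+B^G ,
\]
which has the law of $B_m$. Draw $v$ from the Gibbs measure of $\beta B^\gamma$ on the set where $v_s\perp e_s$ and $R(v,v)=p'-p$. At step $J+1$ take $\beta=1$. Let $\pi_K$ be the law of $(G,v)$ given $K$. If $v^1,v^2$ are conditionally independent copies given $K$, then
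\[
\chi_N(\gamma):=N^{-2}\,\E\|\E_{\pi_K}vv^{\sf T}\|_{\rm F}^2=N^{-2}\,\E(v^1\cdot v^2)^2 .
\]
The Hermite expansion in $K$ shows that $\chi_N$ is a power series in $\gamma$ with nonnegative coefficients, whose sum is at most $D^2$. So if $\chi_N\to0$ for one $\gamma>0$, then $\chi_N\to0$ for every $\gamma<1$.

The Hamiltonians of $v^1$ and $v^2$ have cross-covariance $\gamma\beta^2N\psi^K(R)$. Let $v^3$ and $v^4$ be further samples from the Gibbs measures of $v^1$ and $v^2$ respectively, and write $R_{kl}=R(v^k,v^l)$. For $a\ge0$, Gaussian integration by parts gives
\[
\frac{\dd}{\dd\gamma}\E e^{aN|R_{12}|^2}=\beta^2N\,\E\,e^{aN|R_{12}|^2}\big[\psi^K(R_{12})-\psi^K(R_{14})-\psi^K(R_{32})+\psi^K(R_{34})\big].
\]
The four overlaps have the same law. By \eqref{quadr} and the rearrangement inequality, the right side is at most $C_1N\,\E|R_{12}|^2e^{aN|R_{12}|^2}$, with $C_1=4C\beta^2$. Therefore $\E\exp[(a_0-C_1\gamma)N|R_{12}|^2]$ is nonincreasing for $\gamma\le a_0/C_1$. At $\gamma=0$ the two copies are independent and uniformly distributed, so this mean is bounded in $N$ if $a_0$ is small. Hence $\chi_N(\gamma)=O(1/N)$ for small $\gamma$, and $\chi_N(\gamma)\to0$ for all $\gamma<1$.

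Thus $\pi_K$ is an $\eps$-plan with probability tending to one. On the remaining event we use the uniform plan, at an expected cost $o(1)$. Replacing $B^\gamma$ by $B_m$ costs at most $CN\sqrt{1-\gamma}$ in the mean. The mean of $B^\gamma(v)$ equals $\beta^{-1}$ times the sum of two terms: the mean logarithm of the partition sum, and the mean relative entropy of the Gibbs measure. The second term is nonnegative, and at step $J+1$ it is at least $\E\KL(\pi_K)$ by convexity. Let $N\to\infty$, then $\gamma\to1$, and for $j\le J$ finally $\beta\to\infty$. This proves Step 2.

\medskip\noindent\emph{Step 3: uniformity.} This is Subag's mechanism \cite{subag}, with plans in place of many orthogonal replicas. The excess of a fixed plan is an affine function of the standard Gaussian coefficients of $K$. By \eqref{plan} and \eqref{quadr}, the squared length of its gradient is
\[
N^{-1}\E_{\pi\otimes\pi}\psi^K(R(v,v'))\le C\eps^2/N .
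\]
The set of plans does not depend on $K$. So $\Delta(p,e)$ and $\Delta(p,e;p')$ are Lipschitz with constant $C\eps/\sqrt N$, and hence sub-Gaussian on that scale.

Take a grid of mesh $\delta$ for $p$ and a $\delta$-net for $e$. Together they have at most $e^{C_\delta N}$ points. The expected largest deviation of either function from its mean on these points is at most $C\eps\sqrt{C_\delta}$.

A plan at an arbitrary centre can be moved to the net. Rotate each $v_s$ by a rotation that is within $\delta$ of the identity and takes $e_s$ to its net point. Round $p$ up to a grid point $\tilde p$, and multiply $v_s$ by $\sqrt{(1-\tilde p_s)/(1-p_s)}$ when $p_s<1$. For $\Delta(p,e;p')$ only the rotation is needed, and it can be used in both directions. These operations preserve \eqref{plan} and $\KL(\pi)$. They change the excess by at most $o_\delta(1)(1+\|K\|)$. Let $N\to\infty$, then $\eps\to0$, then $\delta\to0$. With Steps 1 and 2, this proves the lemma. \qed

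\end{document}
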